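# The small-ball method and one half of the central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelson showed that a Rademacher process obeys Sudakov's minoration when its increments satisfy a stable lower bound, a condition that allows heavy tails. We show that conditions of this kind force much more: for classes $H$ of cardinality $\exp(o(N))$, the supremum of the empirical process is almost as large as that of the limiting gaussian process.

Under an $L_4$–$L_2$ norm equivalence, the relative loss in expectation is $O(\sqrt{\log|H|/N})$, and this rate is optimal. Under Lindeberg's condition, with $N$ replaced by $N/\log|H|$, the comparison holds in distribution. The reverse inequality already fails for classes of polynomial size.

## 1. Introduction

This article concerns the following question and a refinement of it.

**Question 1.1.** Let $H$ be a class of mean-zero functions in $L_2(\mu)$, let $X_1,\dots,X_N$ be independent with law $\mu$, and let $(G_h)_{h\in H}$ be the centred gaussian process with covariance $\mathbb E fh$. Set
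$$
Z_h=\frac1{\sqrt N}\sum_{i=1}^N h(X_i),\qquad w(H)=\mathbb E\sup_{h\in H}G_h .
$$
How much smaller than $w(H)$ can $\mathbb E\sup_{h\in H}Z_h$ be?

Rademacher processes are included: for an arbitrary class, consider the functions $\varepsilon h(x)$ on $\{-1,1\}\times\Omega$.

The usual tool for comparing the two suprema is two-sided gaussian approximation (see [4], and [5] for recent developments). This needs much more than low moments of the individual functions. For example, let $H$ consist of $N^2$ independent symmetric variables with $Pr(|h|>t)=t^{-5}$ for $t\ge1$. The largest of the values $|h(X_i)|$ is of order $N^{3/5}$, so
$$
\mathbb E\sup_{h\in H}Z_h\gtrsim N^{1/10},\qquad\text{whereas}\qquad w(H)\sim\sqrt{\log N}. \tag{1.1}
$$

Here the heavy tails make the supremum too large, and they say nothing against a lower bound. The same asymmetry, for the quadratic empirical process, underlies the small-ball method [8]. In extending that method, Mendelson [9] introduced the following notion.

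**Definition 1.2.** A function $u$ satisfies a *stable lower bound* with parameters $(\xi,\ell,k)$ on samples of size $m$ if, outside an event of probability at most $2e^{-k}$,
$$
\frac1m\sum_{i\le m,\ i\notin J}u^2(X_i)\ge(1-\xi)\|u\|_{L_2}^2\qquad\text{whenever } |J|\le \ell .
$$

He observed that stability makes Bernoulli sums behave like gaussian ones, and derived a minoration from it. After taking expectations, it reads as follows.

**Theorem 1.3** ([9, Theorem 4.4]). *Let $m$ divide $N$, and let $H$ be a $\rho$-separated subset of a sphere in $L_2(\mu)$. Assume that differences of its members satisfy a stable lower bound with parameters $(1/2,\ell,k)$, where $k\ge C$. If $C\le\log|H|<Nk/(16m)$, then*
$$
\mathbb E\sup_{h\in H}\Big|\frac1{\sqrt N}\sum_{i=1}^N\varepsilon_ih(X_i)\Big|\ge c\min\{1,\sqrt{\ell/k}\}\,\rho\sqrt{\log|H|}.
$$

In [9] this serves to verify an entropy condition. As an answer to Question 1.1 it leaves three gaps.

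- It sees one scale of the class, while $w(H)$ may collect contributions from many.
- It loses an absolute constant, as do the lower bounds of majorizing-measure type in [1, 12]. The comparisons of Bernoulli and gaussian averages by Talagrand [14] and Sharma [13] have leading constant $1$, but their errors are additive. For a set $T$ of flat unit vectors in $\mathbb R^N$, the error is $N^{-1/4}(\log|T|)^{3/4}$, which can exceed the gaussian average itself.
- It concerns an average over random signs. With heavy tails, one also wants to understand typical values of the original process.

This suggests a more demanding question.

**Question 1.4.** Suppose that $\log|H|=o(N)$, and that the increments have little more than a second moment. Is $\mathbb E\sup_h Z_h\ge(1-o(1))w(H)$? Does $\sup_hZ_h$ stochastically dominate $\sup_hG_h$, up to an error $o(w(H))$?

We answer both parts affirmatively, with no assumption on the covariance, the envelope or the symmetry of the class. The key step is an exact identity that converts a lower bound on a weighted quadratic empirical process into a gaussian lower bound on the linear one.

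We conclude with notation. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim$, $\sim$ refer to such constants. Unless stated otherwise, $H$ is a finite family of at least two mean-zero functions in $L_2(\mu)$, with repetitions allowed. We write $\|u\|$ for $\|u\|_{L_2}$ and set
$$
\tau=\frac{\log|H|}{N}.
$$

## 2. Beyond the stable lower bound

What we need from an increment is that it dominates a function with a well-behaved fourth moment.

**Definition 2.1.** A function $u$ has a *core of size $\rho$ with constant $L$* if there is a function $0\le v\le|u|$ with $\|v\|=\rho$ and $\|v\|_{L_4}\le L\rho$.

Rescaling $v$ gives cores of all smaller sizes with the same constant.

### 2.1. Examples of cores

Throughout these examples, $\|u\|=1$.

#### A stable lower bound

**Lemma 2.2.** *Let $u$ satisfy a stable lower bound with parameters $(\xi,\ell,k)$, where $\xi\le1/2$ and $k\ge4$. Then $u$ has a core of size $1-\xi-2e^{-k/2}$ with $L^4=12\max\{1,m/k\}$.*

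*Proof.* Put $M^2=4\max\{1,m/k\}$ and $p=Pr(|u|>M)\le M^{-2}$. The event $\{\max_{i\le m}|u(X_i)|\le M\}$ has probability $(1-p)^m\ge e^{-2pm}\ge e^{-k/2}$. Conditionally on it, the stable lower bound fails with probability at most $2e^{-k/2}$. Hence $v=\min\{|u|,M\}$ satisfies
$$
\mathbb Ev^2\ge\mathbb E\big(u^2\,\big|\,|u|\le M\big)\ge(1-\xi)(1-2e^{-k/2})\ge\tfrac13 ,
$$
and $\mathbb Ev^4\le M^2\mathbb Ev^2\le3M^2(\mathbb Ev^2)^2$. ∎

#### A small-ball condition

If $Pr(|u|\ge\kappa)\ge\delta$, then $v=\kappa\mathbf 1_{\{|u|\ge\kappa\}}$ gives a core of size $\kappa\sqrt\delta$ with $L^4=1/\delta$.

#### Norm equivalence

Let $\|u\|_{L_q}\le B$ for some $2<q\le4$, and suppose that $\xi=B^2\tau^{1-2/q}\le1/2$. For $v=\min\{|u|,B\tau^{-1/q}\}$ one has $\mathbb Ev^2\ge1-\xi$ and $\tau\mathbb Ev^4\le\xi^2$. Thus $u$ has a core of size $1-\xi$ with $L^2\sqrt\tau=2\xi$.

#### Lindeberg's condition

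Writing $\bar u=u/\|u\|$, define
$$
\Lambda_H(\tau)=\sup_{u\in H-H,\ u\ne0}\mathbb E\,\bar u^2\min\{1,\tau\bar u^2\}.
$$
The requirement $\Lambda_H(\tau)\to0$ is Lindeberg's condition for the increments, at sample size $1/\tau=N/\log|H|$. For $\Lambda=\Lambda_H(\tau)$, the function $v=|\bar u|\mathbf 1_{\{\tau\bar u^2\le1\}}$ satisfies
$$
\mathbb Ev^2\ge1-\Lambda,\qquad \tau\,\mathbb Ev^4\le\Lambda. \tag{2.1}
$$
So if $\Lambda\le1/2$, then $\bar u$ has a core of size $1-\Lambda$ with $L^2\sqrt\tau=2\sqrt\Lambda$.

The *uniform integrability* condition of [9] asks that $\mathbb E\bar u^2\mathbf 1_{\{|\bar u|\ge\kappa(\xi)\}}\le\xi/2$ for every $0<\xi<1$. It implies
$$
\Lambda_H(\tau)\le\xi/2+\tau\kappa^2(\xi). \tag{2.2}
$$

## 3. The main results

The first result is a Sudakov–Fernique inequality in which the larger process is empirical.

**Theorem 3.1.** *Let $(\Gamma_h)_{h\in H}$ be a centred gaussian process. Assume that for all $f,h\in H$, the function $f-h$ has a core of size $\|\Gamma_f-\Gamma_h\|_{L_2}$ with constant $L$. Then for all real numbers $(a_h)_{h\in H}$,*
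$$
\mathbb E\sup_{h\in H}(Z_h+a_h)\ \ge\ \mathbb E\sup_{h\in H}(\Gamma_h+a_h)-CL^2\sqrt{\frac{\log|H|}{N}}\ \mathbb E\sup_{h\in H}\Gamma_h .
$$

Taking $\Gamma$ to be a multiple of $G$, the examples of Section 2 give the following.

**Corollary 3.2.** *One has $\mathbb E\sup_{h\in H}Z_h\ge\theta\,w(H)$ in each of these cases.*

1. *For every $H$, with $\theta=1-C\sqrt{\Lambda_H(\tau)}$.*
2. *If the members of $H-H$ satisfy a stable lower bound with $\xi\le1/2$ and $k\ge4$, with $\theta=1-\xi-2e^{-k/2}-C\sqrt{\tau\max\{1,m/k\}}$.*
3. *If $Pr(|u|\ge\kappa\|u\|)\ge\delta$ on $H-H$, with $\theta=\kappa\sqrt\delta\,(1-C\sqrt{\tau/\delta})$.*
4. *If $\|u\|_{L_q}\le B\|u\|$ on $H-H$ for some $2<q\le4$, with $\theta=1-CB^2\tau^{1-2/q}$.*

When $\log|H|\le cN\min\{1,k/m\}$, part (2) replaces the Sudakov term in Theorem 1.3 by the full gaussian average and removes the dependence on $\ell$. Infinite classes are handled by applying the corollary to finite subsets.

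For heavy-tailed functions, a large expectation could be due to rare events. The second result shows that the gaussian lower bound holds for the whole distribution.

**Theorem 3.3.** *For every $0<\eta<1$ there is $c(\eta)>0$ with the following property. If $0\in H$ and $\Lambda_H(\log|H|/N)\le c(\eta)$, then for every $z\in\mathbb R$,*
$$
Pr\Big(\sup_{h\in H}Z_h\le z-\eta\,w(H)\Big)\le Pr\Big(\sup_{h\in H}G_h\le z\Big)+\eta .
$$

By (2.2), uniformly integrable increments satisfy the hypothesis whenever $\log|H|\le c(\eta,\kappa)N$. Example (1.1) shows that neither theorem has a matching upper bound.

#### Norms on $\mathbb R^d$

For linear functionals, the dimension takes the place of $\log|H|$.

**Corollary 3.4.** *Let $X$ be a centred isotropic random vector in $\mathbb R^d$, let $Z=N^{-1/2}\sum_{i\le N}X_i$, and let $G$ be a standard gaussian vector. Let $\|\cdot\|_E$ be any norm on $\mathbb R^d$.*

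1. *If $\|\langle X,x\rangle\|_{L_4}\le L|x|$ for all $x$, then $\mathbb E\|Z\|_E\ge(1-CL^2\sqrt{d/N})\,\mathbb E\|G\|_E$.*
2. *If the one-dimensional marginals of $X$ are uniformly integrable and $N\ge C(\eta,\kappa)d$, then for every $z$,*
$$
Pr\big(\|Z\|_E\le z-\eta\,\mathbb E\|G\|_E\big)\le Pr(\|G\|_E\le z)+\eta .
$$

The two parts are proved at the ends of Sections 4 and 5.

#### Optimality

Let $H$ consist of independent copies of $1-Y$, where $Y$ is standard exponential, and put $K=\log|H|$. The increments satisfy an $L_4$–$L_2$ norm equivalence with an absolute constant. For $0\le x\le1$,
$$
\log\mathbb Ee^{x(1-Y)}=x-\log(1+x)\le \frac{x^2}2-\frac{x^3}{12}.
$$
If $2K\le N$, then the choice $\lambda=\sqrt{2K}$ gives
$$
\mathbb E\sup_hZ_h\le\frac1\lambda\log\sum_h\mathbb Ee^{\lambda Z_h}\le\sqrt{2K}-\frac{K}{6\sqrt N}.
$$
Since $\sqrt{2K}-C\le w(H)\le\sqrt{2K}$, it follows that
$$
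\mathbb E\sup_hZ_h\le(1-c\sqrt\tau)\,w(H)\qquad\text{when }C\sqrt N\le\log|H|\le N/2 .
$$
Thus the rate in Theorem 3.1 is optimal, and the restriction $\log|H|=o(N)$ in Question 1.4 cannot be relaxed.

**Remark 3.5.** We do not know the optimal exponent in Corollary 3.2(4) for $q<4$, or the optimal rate in Corollary 3.4(1).

## 4. Proof of Theorem 3.1

The proof has three components.

1. The summands are switched on gradually, at independent random speeds. The derivative of a smooth function along this path is exactly its Hessian evaluated on a weighted empirical covariance.
2. The Hessian of a smoothed maximum is a nonnegative combination of squared increments. Hence only a lower bound on the weighted quadratic process is needed, and the cores provide it.
3. As the summands are switched on, a gaussian process is switched off at a slightly lower rate.

The smoothed maximum is used as in Chatterjee's proof of the Sudakov–Fernique inequality [3]. Comparison through a random covariance appears on Wiener space in [10], and the integration by parts below is related to the zero-bias identity [6].

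Let $U_1,\dots,U_N$ be independent, uniform on $[0,1]$, and independent of the sample. For $\lambda\ge0$ put
$$
\theta_i=\min\{\lambda U_i,1\},\qquad b=\min\{1,1/\lambda\}.
$$
We parametrize by $s=\mathbb E\theta_i^2\in[0,1)$. This equals $\lambda^2/3$ for $\lambda\le1$ and $1-2/(3\lambda)$ for $\lambda\ge1$. In particular, $ds/d\lambda=\frac23\lambda b^3$ and $b\ge1-s$. Define
$$
Y_i=(h(X_i))_{h\in H},\qquad Z(s)=\frac1{\sqrt N}\sum_{i=1}^N\theta_iY_i,\qquad W_i(s)=\frac{3}{2b^3}(b^2-U_i^2)_+ .
$$
Then $Z(0)=0$, and $Z(s)\to Z$ in $L_1$ as $s\to1$. Moreover,
$$
\mathbb EW_i(s)=1,\qquad \mathbb EW_i^2(s)=\frac6{5b}\le\frac{6}{5(1-s)}. \tag{4.1}
$$

**Lemma 4.1.** *If $\Theta\in C^2(\mathbb R^H)$ has bounded first and second derivatives, then for $0<s<1$,*
$$
\frac d{ds}\mathbb E\Theta(Z(s))=\frac1{2N}\sum_{i=1}^N\mathbb E\,W_i(s)\big\langle\nabla^2\Theta(Z(s))Y_i,Y_i\big\rangle .
$$

*Proof.* Let $\varphi_i(x)=\Theta\big(N^{-1/2}(xY_i+\sum_{j\ne i}\theta_jY_j)\big)$. This function does not depend on $U_i$. By dominated convergence,
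$$
\frac d{d\lambda}\mathbb E\Theta(Z(s))=\sum_i\mathbb E\int_0^bu\,\varphi_i'(\lambda u)\,du .
$$
Integration by parts gives
$$
\int_0^bu\,\varphi_i'(\lambda u)\,du=\frac{b^2}2\varphi_i'(0)+\frac\lambda2\int_0^b(b^2-u^2)\varphi_i''(\lambda u)\,du .
$$
Since $Y_i$ is centred and independent of the other summands, $\mathbb E\varphi_i'(0)=0$. The expectation of the last term is $\frac12\frac{ds}{d\lambda}\mathbb EW_i(s)\varphi_i''(\theta_i)$. Finally, $\varphi_i''(\theta_i)=N^{-1}\langle\nabla^2\Theta(Z(s))Y_i,Y_i\rangle$. ∎

Set $\gamma=\mathbb E\sup_h\Gamma_h$, $\rho_{fh}=\|\Gamma_f-\Gamma_h\|_{L_2}$, and
$$
Q_{fh}(s)=\frac1N\sum_{i=1}^NW_i(s)(f-h)^2(X_i).
$$
Let $\Delta(s)$ be the smallest nonnegative number such that $Q_{fh}(s)\ge(1-\Delta(s))\rho_{fh}^2$ for all $f,h\in H$.

**Lemma 4.2.** *Let $K\ge\log2$ and $\nu>0$. Assume that for all $0<s<1$ and $x>0$,*
$$
Pr(\Delta(s)>x)\le\exp\big(2K-(1-s)x^2/\nu^2\big). \tag{4.2}
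$$
*Then $\mathbb E\sup_h(Z_h+a_h)\ge\mathbb E\sup_h(\Gamma_h+a_h)-C\nu\sqrt K\,\gamma$.*

*Proof.* Jensen's inequality gives
$$
\mathbb E\sup_h(Z_h+a_h)\ge\max_ha_h\ge\mathbb E\sup_h(\Gamma_h+a_h)-\gamma,
$$
so we may assume that $\nu\sqrt{2K}<1/2$.

For $\beta>0$ let
$$
F(x)=\frac1\beta\log\sum_he^{\beta(x_h+a_h)},\qquad\Psi(t,x)=\mathbb EF(x+\sqrt t\,\Gamma).
$$
The gradient $\pi=\nabla F$ is a probability vector, and $\langle\nabla^2F\,y,y\rangle$ is $\beta$ times the variance of $y$ under $\pi$. Summing over unordered pairs,
$$
\langle\nabla_x^2\Psi(t,x)y,y\rangle=\sum_{\{f,h\}}\omega_{fh}(t,x)(y_f-y_h)^2,\qquad\omega_{fh}(t,x)=\beta\,\mathbb E(\pi_f\pi_h)(x+\sqrt t\,\Gamma)\ge0 .
$$
By gaussian integration by parts, for every $x$ and $t>0$,
$$
\sum_{\{f,h\}}\omega_{fh}\rho_{fh}^2=2\partial_t\Psi=\frac1{\sqrt t}\mathbb E\big\langle\pi(x+\sqrt t\,\Gamma),\Gamma\big\rangle\le\frac\gamma{\sqrt t}. \tag{4.3}
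$$

Consider the increasing function
$$
\xi(s)=\nu\sqrt{\frac{2K+\log(1/(1-s))}{1-s}} .
$$
By (4.2), $Pr(\Delta(s)>\xi(s)+x)\le(1-s)\exp(-(1-s)x^2/\nu^2)$. Integrating this tail, and integrating $\xi$ directly, we get
$$
\mathbb E(\Delta(s)-\xi(s))_+\le\nu,\qquad\int_0^1\xi(s)\,ds\le C\nu\sqrt K. \tag{4.4}
$$

Let $s_0$ satisfy $\xi(s_0)=1/2$. For $0\le s\le s_0$, put
$$
t(s)=\int_s^{s_0}(1-\xi(r))\,dr\ \ge\ \frac{s_0-s}2,\qquad g(s)=\mathbb E\Psi(t(s),Z(s)).
$$
Lemma 4.1, (4.3) and (4.4) show that for $0<s<s_0$,
$$
\begin{aligned}
g'(s)&=\frac12\,\mathbb E\sum_{\{f,h\}}\omega_{fh}(t(s),Z(s))\Big(Q_{fh}(s)-(1-\xi(s))\rho_{fh}^2\Big)\\
&\ge-\frac{\gamma}{2\sqrt{t(s)}}\,\mathbb E(\Delta(s)-\xi(s))_+\ \ge\ -\frac{\nu\gamma}{\sqrt{2(s_0-s)}} .
\end{aligned}
$$
Hence $g(s_0)\ge g(0)-\sqrt2\,\nu\gamma$.

It remains to examine the endpoints. Since $F$ is convex, Lemma 4.1 shows that $\mathbb EF(Z(s))$ is nondecreasing. Thus $g(s_0)=\mathbb EF(Z(s_0))\le\mathbb EF(Z)$. At the other end, (4.3) gives
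$$
g(0)=\Psi(t(0),0)\ge\mathbb EF(\Gamma)-\big(1-\sqrt{t(0)}\big)\gamma .
$$
As $\xi\ge1/2$ on $[s_0,1)$,
$$
1-\sqrt{t(0)}\le1-t(0)=1-s_0+\int_0^{s_0}\xi\le2\int_0^1\xi\le C\nu\sqrt K .
$$
Therefore $\mathbb EF(Z)\ge\mathbb EF(\Gamma)-C\nu\sqrt K\gamma$. The error does not depend on $\beta$, and letting $\beta\to\infty$ completes the proof. ∎

**Proof of Theorem 3.1.** Let $V_1,\dots,V_N$ be nonnegative and iid. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives the standard estimate
$$
Pr\Big(\frac1N\sum_iV_i<\mathbb EV_1-x\Big)\le\exp\Big(-\frac{Nx^2}{2\mathbb EV_1^2}\Big).
$$
For a pair with $\rho_{fh}>0$, apply it to $V_i=W_i(s)v^2(X_i)/\rho_{fh}^2$, where $v$ is the core of $f-h$. By (4.1), $\mathbb EV_1=1$ and $2\mathbb EV_1^2\le3L^4/(1-s)$. A union bound over the pairs yields (4.2) with $K=\log|H|$ and $\nu=L^2\sqrt{3/N}$. Now apply Lemma 4.2. ∎

**Proof of Corollary 3.4(1).** We use Oliveira's theorem [11, Theorem 3.1]. It concerns iid positive semidefinite $d\times d$ matrices $A_i$ with $\mathbb EA_1=I$ and $\|\langle A_1x,x\rangle\|_{L_2}\le\mathsf h|x|^2$ for all $x$, where $\mathsf h>1$. It states that with probability at least $1-\delta$,
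$$
\lambda_{\min}\Big(\frac1N\sum_iA_i\Big)\ge1-7\mathsf h\sqrt{\frac{d+2\log(2/\delta)}N}.
$$
Take $A_i=W_i(s)X_iX_i^T$ and $\mathsf h^2=6L^4/(5(1-s))$. Then (4.2) holds for every finite class of linear functionals, with $\Gamma=G$, $K=d$ and $\nu=11L^2/\sqrt N$. Apply Lemma 4.2 to finite sets increasing to a dense subset of the dual unit ball. ∎

## 5. Proof of Theorem 3.3

The idea is to split the sample into blocks and replace them by gaussian processes one at a time. Adding a block changes the maximum by a linear term plus a nonnegative gain. The one-dimensional central limit theorem handles the linear term, and Theorem 3.1 handles the gain. Two preliminary lemmas ensure that the gain is not carried by rare events.

Suppose that the theorem fails for some $\eta$. Then there is a sequence of counterexamples $(H,N,z)$ along which $\Lambda=\Lambda_H(\tau)\to0$. Below, $o(1)$ refers to this sequence, and is uniform over the members of $H$ and over shifts $a\in\mathbb R^H$.

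Normalize so that $w(H)=1$. Since $\Lambda\ge\frac12\min\{1,\tau/2\}$, we have $N\to\infty$. Since $0\in H$, every $h\in H$ satisfies $\|h\|\le\sqrt{2\pi}<3$. A counterexample must have $Pr(\sup_hG_h>z)>\eta$, so $z\le1/\eta$ by Markov's inequality.

Choose a nondecreasing function $\psi$ that equals $0$ on $(-\infty,z-\eta]$ and $1$ on $[z,\infty)$, with its first three derivatives bounded by $C(\eta)$. To reach a contradiction, it suffices to show that
$$
\mathbb E\psi\big(\sup_hZ_h\big)\ge\mathbb E\psi\big(\sup_hG_h\big)-o(1). \tag{5.1}
$$

Set $\zeta=\Lambda^{1/4}$ and $R=\zeta\sqrt N$. On $\{|h|>R\}$ one has $\min\{1,\tau\bar h^2\}\ge c\zeta^2$. As $H\subset H-H$, it follows that
$$
\mathbb Eh^2\mathbf 1_{\{|h|>R\}}\le C\zeta^2,\qquad\mathbb E|h|\mathbf 1_{\{|h|>R\}}\le\frac{C\zeta}{\sqrt N},\qquad Pr(|h|>R)\le\frac CN. \tag{5.2}
$$
Let $\phi(x)=\max\{-R,\min\{x,R\}\}$ and $\tilde h=\phi(h)-\mathbb E\phi(h)$. Put $\tilde Z_h=N^{-1/2}\sum_i\tilde h(X_i)$. Then $|\tilde h|\le2R$, $\|\tilde h\|\le3$ and $\|\tilde h-h\|=o(1)$. Ties between maximizers are always broken by a fixed ordering of $H$.

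**Lemma 5.1.**

*(a) $\mathbb E(\sup_h\tilde Z_h-\sup_hZ_h)_+=o(1)$.*

*(b) Each $\tilde f-\tilde h$ has a core of size $(1-o(1))\|f-h\|$, with a common constant $L$ satisfying $L^4\tau=o(1)$.*

*Proof.* (a) Let $g$ maximize $\tilde Z_h$, and let $g_i$ maximize
$$
T_i(h)=\sqrt N\tilde Z_h-\phi(h(X_i)).
$$
Note that $g_i$ is independent of $X_i$. If $g(X_i)<-R$, then $\phi(g(X_i))$ is the least possible value of $\phi$. Consequently $T_i(g)-T_i(h)\ge\sqrt N(\tilde Z_g-\tilde Z_h)$ for all $h$, and so $g=g_i$. This shows that
$$
\big(\phi(g(X_i))-g(X_i)\big)_+\le|g_i(X_i)|\mathbf 1_{\{|g_i(X_i)|>R\}} .
$$
By independence and (5.2), the right side has expectation at most $C\zeta/\sqrt N$. Also $|\mathbb E\phi(h)|\le C\zeta/\sqrt N$ for every $h$. Summing over $i$ gives $\mathbb E(\tilde Z_g-Z_g)_+\le C\zeta$.

(b) Let $u=f-h\neq0$, and let $v$ be $\|u\|$ times the function in (2.1). The event $\mathcal B=\{\max\{|f|,|h|\}>R\}$ has probability at most $C/N$. Outside it, $\tilde f-\tilde h=u-y$, where $y=\mathbb E(\phi(f)-\phi(h))$.

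The map $x\mapsto x-\phi(x)$ is $1$-Lipschitz and vanishes on $[-R,R]$, and $\mathbb Eu=0$. Together with the Cauchy–Schwarz inequality and (2.1), this gives
$$
|y|\le\mathbb E|u|\mathbf 1_{\mathcal B}\le\frac{C\|u\|}{\sqrt N},\qquad\mathbb Ev^2\mathbf 1_{\mathcal B}\le C\sqrt{\frac{\Lambda}{\tau N}}\,\|u\|^2=o(1)\|u\|^2 .
$$
Hence $\tilde v=(v\mathbf 1_{\mathcal B^c}-|y|)_+$ satisfies $\tilde v\le|\tilde f-\tilde h|$, $\|\tilde v\|\ge(1-o(1))\|u\|$ and $\tau\mathbb E\tilde v^4\le\Lambda\|u\|^4$. ∎

By part (a), it is enough to prove (5.1) for $\tilde Z$. Put $S=\mathbb E\sup_h\tilde Z_h$. The next lemma adapts the leave-one-out argument behind variance bounds such as [7, Corollary 1.1].

**Lemma 5.2.** *For $I\subset\{1,\dots,N\}$ and $a\in\mathbb R^H$, let*
$$
\Phi=\sup_h\Big(a_h+\frac1{\sqrt N}\sum_{i\in I}\tilde h(X_i)\Big).
$$
*Then $\Phi=\mathbb E\Phi+\mathcal M+\mathcal R$, where*
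$$
\mathbb E\mathcal M^4\le C\big((|I|/N)^2+\zeta^2\big),\qquad\mathbb E\mathcal R^2\le4\zeta S .
$$

*Proof.* Let $g$ attain $\Phi$. For $i\in I$, let $\Phi_i$ be the supremum with the $i$-th summand omitted, and let $g_i$ attain it. Put $r_i=\Phi-\Phi_i-N^{-1/2}\tilde g_i(X_i)$. Then
$$
0\le r_i\le N^{-1/2}(\tilde g-\tilde g_i)(X_i)\le4\zeta .
$$
Since $g_i$ is independent of $X_i$, Jensen's inequality gives
$$
\sum_{i\in I}\mathbb Er_i\le\mathbb E\sup_hN^{-1/2}\sum_{i\in I}\tilde h(X_i)\le S.
$$

Write $\mathbb E_i$ for the conditional expectation given $X_1,\dots,X_i$. For $i\in I$,
$$
(\mathbb E_i-\mathbb E_{i-1})\Phi=N^{-1/2}f_i(X_i)+(\mathbb E_i-\mathbb E_{i-1})r_i,
$$
where $f_i=\sum_hPr(g_i=h\,|\,X_1,\dots,X_{i-1})\,\tilde h$. Let $\mathcal M$ and $\mathcal R$ be the sums of the first and second terms. By orthogonality, $\mathbb E\mathcal R^2\le\sum_i\mathbb Er_i^2\le4\zeta S$.

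The martingale differences $d_i=N^{-1/2}f_i(X_i)$ satisfy $|d_i|\le2\zeta$ and $\mathbb E_{i-1}d_i^2\le9/N$. The bound on $\mathcal M$ follows from the Burkholder–Rosenthal inequality [2],
$$
\mathbb E\mathcal M^4\le C\,\mathbb E\Big(\sum_i\mathbb E_{i-1}d_i^2\Big)^2+C\sum_i\mathbb Ed_i^4. \qquad∎
$$

**Proof of Theorem 3.3.** If $S\to\infty$ along a subsequence, then Lemma 5.2 shows that $\sup_h\tilde Z_h\to\infty$ in probability along it. Since $z\le1/\eta$, (5.1) follows. So assume that $S$ is bounded. The remainder in Lemma 5.2 then satisfies $\mathbb E\mathcal R^2=o(1)$.

Fix $n$ and split $\{1,\dots,N\}$ into blocks $I_1,\dots,I_n$ with $p_j=|I_j|/N\to1/n$. Let $Z^j_h=N^{-1/2}\sum_{i\in I_j}\tilde h(X_i)$. Let $G^j$ have the law of $\sqrt{p_j}\,G$, with the $G^j$ independent of each other and of the sample.

Fix $j$, and condition on
$$
a=\sum_{l<j}Z^l+\sum_{l>j}G^l .
$$
Let $g$ maximize $a_h$, and write
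$$
\sup_h(a_h+Z_h^j)=a_g+A+D,\qquad\sup_h(a_h+G_h^j)=a_g+A'+D',
$$
where $A=Z_g^j$ and $A'=G_g^j$. The gains $D$ and $D'$ are nonnegative. We use three facts.

- $\mathbb E\psi(a_g+A)=\mathbb E\psi(a_g+A')+o(1)$. This is the one-dimensional central limit theorem: the summands of $A$ are bounded by $2\zeta$, and the variances differ by $o(1)$.
- $\mathbb ED\ge\mathbb ED'-o(1)$. This follows from Lemma 5.1(b) and Theorem 3.1, applied to the block $I_j$ with shifts $a/\sqrt{p_j}$ and $\Gamma=(1-o(1))G$.
- The $L_4$ norms of $A$, $A'$ and $D'$ are at most $Cn^{-1/2}+o(1)$. For $D'$, use $D'\le\sup_hG_h^j-A'$ and gaussian concentration.

Choose $\alpha\in[0,1]$ so that $D''=\alpha D$ has mean $\min\{\mathbb ED,\mathbb ED'\}$. Then $\mathbb ED''=\mathbb ED'-o(1)$. Since $\psi$ is nondecreasing, we may replace $D$ by $D''$ when proving a lower bound.

By Lemma 5.2, $D=\mathbb ED+\mathcal M+\mathcal R-A$. Therefore
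$$
|A|+D''\le V+|\mathcal R|,\qquad\text{where }V=\mathbb ED'+|\mathcal M|+2|A| ,
$$
and $\mathbb EV^4\le Cn^{-2}+o(1)$. Separating the cases $V\le n^{-1/3}$ and $V>n^{-1/3}$, we get
$$
D''(|A|+D'')\le n^{-1/3}D''+n^{2/3}V^4+2V|\mathcal R|+\mathcal R^2 .
$$
The expectation of the right side is at most
$$
e_j=n^{-1/3}\mathbb ED'+Cn^{-4/3}+o(1).
$$
The same argument, with $V=|A'|+D'$ and no remainder, bounds $\mathbb ED'(|A'|+D')$ by $e_j$. By Taylor's formula,
$$
\begin{aligned}
\mathbb E\psi(a_g+A+D'')&\ge\mathbb E\psi(a_g+A)+\psi'(a_g)\mathbb ED''-C(\eta)e_j,\\
\mathbb E\psi(a_g+A'+D')&\le\mathbb E\psi(a_g+A')+\psi'(a_g)\mathbb ED'+C(\eta)e_j .
\end{aligned}
$$
Hence
$$
\mathbb E\psi\big(\sup_h(a_h+Z_h^j)\big)\ge\mathbb E\psi\big(\sup_h(a_h+G_h^j)\big)-C(\eta)e_j-o(1). \tag{5.3}
$$

Now average over $a$. With $t_j=\sum_{l>j}p_l$ and $x=\sum_{l<j}Z^l$, the unconditional mean of $D'$ is
$$
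\mathbb E\sup_h\big(x_h+\sqrt{t_{j-1}}\,G_h\big)-\mathbb E\sup_h\big(x_h+\sqrt{t_j}\,G_h\big)\le\sqrt{t_{j-1}}-\sqrt{t_j}.
$$
These bounds add up to $1$. Summing (5.3) over $j$, the terms telescope and give
$$
\mathbb E\psi\big(\sup_h\tilde Z_h\big)\ge\mathbb E\psi\big(\sup_hG_h\big)-C(\eta)n^{-1/3}-o(1).
$$
Since $n$ is arbitrary, (5.1) follows. ∎

**Proof of Corollary 3.4(2).** Put $w=\mathbb E\|G\|_E$ and $r=\eta^2w/\sqrt d$. Let $T$ be a maximal $r$-separated subset of the dual unit ball, in the Euclidean metric, that contains $0$. Sudakov's inequality gives $\log|T|\le Cw^2/r^2=Cd/\eta^4$. By (2.2), Theorem 3.3 applies to $T$ once $N\ge C(\eta,\kappa)d$.

We have
$$
\|Z\|_E\ge\sup_{x\in T}\langle Z,x\rangle,\qquad \|G\|_E\le\sup_{x\in T}\langle G,x\rangle+r|G|,\qquad Pr(r|G|>\eta w)\le\eta.
$$
Since $w(T)\le w$, it follows that
$$
Pr(\|Z\|_E\le z-2\eta w)\le Pr(\|G\|_E\le z)+2\eta .
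$$
Replacing $\eta$ by $\eta/2$ completes the proof. ∎
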